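\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\title{Sharp Limits of Conditional Spectral Laws\\ under Heavy-Tailed Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a global--local prior, parameter--data information is a conditional Gaussian log-determinant plus the information learned about the latent scales. We determine how large the second term can be in linear experiments with Gaussian noise. The global scale is fixed, and the local scales are i.i.d.\ with tail index $\alpha\in(0,2)$ and an integrable logarithm. For the horseshoe, the largest latent-scale information over designs with $p$ columns and rank at most $r\le p$ is $\frac r2\log\min\{r,\log(ep/r)\}+O(r)$. Gaussian designs attain it above an explicit signal-to-noise level. In infinite dimension, if the conditional information has order $n^\gamma$, $0<\gamma<1/2$, the possible growth exponents of the marginal information are exactly $[\gamma,\gamma/(1-\gamma)]$ for $\gamma<1/3$ and $[\gamma,1/2]\cup\{\infty\}$ for $\gamma\ge1/3$. In particular, an explicit design has conditional information of order $n^{1/3}$ and infinite marginal information at every noise level.
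\end{abstract}

\section{Introduction}

Shrinkage priors are convenient largely because they become Gaussian once their scales are known. Given the scales, the posterior mean is a ridge estimator, and the information in the experiment is read from the eigenvalues of one covariance operator. It is tempting to describe the complexity of the whole model by averaging these conditional quantities. The scales are unknown, however, and the data must also reveal which of many predictors carry the large ones. This paper asks how much learning the conditional description can omit.

The question comes from \citet{banerjee}, who studies the effective dimension $d_{\rm eff}(n)=2I(\beta;Y)/\log n$. For Gaussian priors, his Theorem~1 converts a spectral counting law $N(t)\sim Ct^{-\gamma}$ into $2I\sim C\pi\csc(\pi\gamma)n^\gamma$, and his Theorem~2 obtains polylogarithmic growth from exponential spectral decay. For global--local priors with latent scales $L$, such as the horseshoe \citep{carvalho}, he writes
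\begin{equation}\label{eq:split}
I(\beta;Y)=I(\beta;Y\mid L)+I(L;Y).
\end{equation}
The spectral theory applies to the first term. His Proposition~7 shows that the sum is finite for one coefficient with a polynomially tailed scale, and sharp multivariate bounds are left open. Recent lower bounds on maximal information gain \citep{janz} also concern log-determinants, and so do not address the second term.

That term is the amount by which the entropy of a mixture exceeds the average entropy of its components. For $p$ independent coefficients, data processing bounds it by a multiple of $p$. The bounds of \citet{melbourne} involve the entropy of a countable mixing law, and those of \citet{bobkov} require a log-concave mixture. Neither condition holds here. Entropy inequalities for weighted sums of scalar Gaussian mixtures appear in \citet{eskenazis}, and \citet{zhai} use the mixture representation to bound predictive losses under a separable horseshoe prior.

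A second line of work concerns stable processes, which also serve as priors in inverse problems \citep{sullivan}. Rate--distortion orders for real stable and L\'evy processes were studied by \citet{kazi} and \citet{dereich}. The closest comparison of a heavy-tailed vector with its conditionally Gaussian representation is due to \citet{li} and \citet{aurzada}. Their results concern small deviations and entropy numbers of the generating operators, and the exponent $1/\alpha-1/2$ that appears below is already present there. To our knowledge, the extremal problem for \eqref{eq:split} has not been treated.

\subsection*{Contributions}

We work with Gaussian noise, a fixed global scale, and i.i.d.\ local scales with tail index $\alpha\in(0,2)$ and an integrable logarithm. The horseshoe has $\alpha=1$. For designs with $p$ columns and rank at most $r\le p$, Theorem~\ref{thm:finite} gives
\[
\sup I(L;Y)=\Bigl(\frac1\alpha-\frac12\Bigr)\,r\log\min\Bigl\{r,\log\frac{ep}{r}\Bigr\}+O(r),
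\]
where the supremum is over designs and noise levels. The lower bound is attained by a typical Gaussian matrix.

In infinite dimension, Theorem~\ref{thm:envelope} finds, up to constants, the largest marginal information compatible with conditional information that is regularly varying of index $\gamma\in(0,\alpha/2)$. Corollary~\ref{cor:phase} lists all attainable growth exponents. The marginal information is necessarily finite when $\gamma<\alpha/(4-\alpha)$, and it can be infinite when the conditional information has order $n^{\alpha/(4-\alpha)}$. Thus neither the polynomial spectral law nor the scalar finiteness result extends to general designs. Polylogarithmic laws for the conditional information do pass to the marginal information, with their leading constants (Corollary~\ref{cor:polylog}).

\subsection*{Organization}

Section~\ref{sec:setting} bounds the marginal information through conditional ridge degrees of freedom. Section~\ref{sec:finite} treats finite designs and Section~\ref{sec:infinite} infinite ones. Section~\ref{sec:open} lists remaining questions.

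\subsection*{Notation}

Positive constants $c,C$ may change between lines and depend only on the law of the local scale. In Section~\ref{sec:infinite}, the constants implied by $\lesssim$ and $\asymp$ may also depend on the design and the prescribed growth rate, but not on $n$. Shannon entropy is $H$, and $\log_+=\max(\log,0)$. A prime marks an independent copy, and $\E'$ and $\Pr'$ integrate over that copy only. For a positive operator $S$ we put $\|v\|_S^2=\langle v,(\Id+S)^{-1}v\rangle$.

\section{Global--local experiments and conditional information}\label{sec:setting}

\subsection{The experiment}

Let $\beta_j=\lambda_jZ_j$, where the $Z_j$ are standard normal, the $\lambda_j$ are copies of $\lambda>0$, and all these variables are independent. Throughout we assume, for some $\alpha\in(0,2)$:
\begin{enumerate}
\item[(A1)] $cu^{-\alpha}\le\Pr(\lambda>u)\le Cu^{-\alpha}$ for $u\ge1$;
\item[(A2)] $\E\log_+(1/\lambda)<\infty$.
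\end{enumerate}
This covers the horseshoe and Student-$t_\alpha$ priors. We write $\kappa=2/\alpha-1$. Each of $\xi=\lambda$, $\lambda\vee1$, $|\beta_1|$ satisfies (A1), with the upper bound valid for all $u>0$. Integrating the tail gives
\begin{equation}\label{eq:scalar}
\E\min(1,w\xi^2)\asymp\min(1,w^{\alpha/2}),\qquad w\ge0.
\end{equation}

A \emph{design} is a finite or infinite sequence $X=(x_j)$ of nonzero columns in a Euclidean space or in $\ell^2$, with $\sum_j\|x_j\|^\alpha<\infty$. By \eqref{eq:scalar}, the conditional covariance $K=\sum_j\lambda_j^2x_jx_j^\top$ is almost surely of trace class, so $U=\sum_j\beta_jx_j$ converges almost surely. We observe
\[
Y=\sqrt n\,U+\varepsilon,
\]
where the noise $\varepsilon$ has independent standard normal coordinates. The real index $n>0$ absorbs the noise variance and the global scale. With $L=(\lambda_j)$, set
\[
\cI(n)=I(\beta;Y),\qquad
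\cJ(n)=I(\beta;Y\mid L)=\tfrac12\E\log\det(\Id+nK),\qquad
\Delta(n)=I(L;Y).
\]
Then $\cI=\cJ+\Delta$. All three functions are nondecreasing, by data processing, and they add over orthogonal direct sums of designs. Two conditionally independent observations at level $n$ are equivalent to one at level $2n$, so $\cI(2n)\le2\cI(n)$. Hence $\cI$ is finite for every $n$ or for none.

\subsection{Ridge degrees of freedom and a reference covariance}

Let $D(t)=\E\tr\{tK(\Id+tK)^{-1}\}$ be the expected conditional ridge degrees of freedom. It is nondecreasing. Working eigenvalue by eigenvalue, as in Proposition~6 of \citet{banerjee}, we have
\begin{equation}\label{eq:df}
2\cJ(n)=\int_0^n\frac{D(t)}t\,dt,\qquad
D(t)\le\min\{2\cJ(t),\operatorname{rank}X\},\qquad D(2t)\le2D(t).
\end{equation}
Put $K_{-j}=K-\lambda_j^2x_jx_j^\top$ and $w_j=t\|x_j\|_{tK_{-j}}^2$. Then $w_j$ is independent of $\lambda_j$, and $w_j\le t\|x_j\|^2$. The Sherman--Morrison formula and \eqref{eq:scalar} give
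\begin{equation}\label{eq:loo}
D(t)=\sum_j\E\frac{\lambda_j^2w_j}{1+\lambda_j^2w_j}
\asymp\sum_j\E\min(1,w_j^{\alpha/2})
\le t^{\alpha/2}\sum_j\|x_j\|^\alpha .
\end{equation}
In particular $\cJ$ is always finite.

The next lemma replaces $tK$ by a deterministic operator in whose norm the columns are small. It plays the role of the change of density of \citet{lewis}, while keeping additive control of the log-determinant.

\begin{lemma}[Reference covariance]\label{lem:reference}
For every design and $t>0$ there is a deterministic positive trace-class operator $S$ such that the numbers $\ell_j=t\|x_j\|_S^2$ satisfy
\[
\ell_j\le1,\qquad \sum_j\ell_j^{\alpha/2}\le CD(t),\qquad
\tfrac12\log\det(\Id+S)\le\cJ(t)+C\{1+D(t)\}.
\]
\end{lemma}

\begin{proof}
We select a realization of $S=t\sum_j(\lambda_j\vee1)^2x_jx_j^\top$. Write $R=\log\det(\Id+S)$ and $v_j=\min(1,w_j)$. By \eqref{eq:loo},
\[
\sum_j\E v_j\le\sum_j\E v_j^{\alpha/2}\le CD(t).
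\]
Since $S\succeq tK_{-j}+tx_jx_j^\top$, we have $\ell_j\le w_j/(1+w_j)\le v_j$.

Suppose that all scales except the $j$th are at least their original values. As a function of the $j$th scale $s$, the log-determinant is then a constant plus $\log(1+s^2w)$, for some $w\le w_j$. Raising $s$ from $\lambda_j$ to $\lambda_j\vee1$ increases it by at most
\[
\min\{w_j,2\log_+(1/\lambda_j)\}\le v_j\{1+2\log_+(1/\lambda_j)\}.
\]
Raise the scales one at a time. Independence of $v_j$ and $\lambda_j$, together with (A2), gives $\E R\le2\cJ(t)+CD(t)$.

Let $R_j$ be the value of $R$ when $\lambda_j\vee1$ is replaced by $1$. The same representation gives $0\le R-R_j\le\log\{1+(\lambda_j\vee1)^2v_j\}$. For $v\le1$,
\[
\E\log^2\{1+(\lambda\vee1)^2v\}
\le C\int_0^\infty\frac{2\log(1+y)}{1+y}\Bigl(\frac vy\Bigr)^{\alpha/2}dy\le Cv^{\alpha/2}.
\]
As $R_j$ does not depend on $\lambda_j$, the Efron--Stein inequality \citep[Theorem~3.1]{boucheron} yields
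\[
\operatorname{Var}R\le\sum_j\E(R-R_j)^2\le CD(t).
\]
Its martingale proof applies to countably many variables because $R$ is integrable. By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have both $R\le\E R+C\sqrt{D(t)}$ and $\sum_j\ell_j^{\alpha/2}\le CD(t)$. Any such realization will do.
\end{proof}

\subsection{Bounds on the marginal information}

We use two standard bounds. The first compares the data with a Gaussian reference law. The second is a Bhattacharyya bound of the kind used by \citet{haussler} and \citet{kolchinsky}.

\begin{lemma}[Reference and affinity bounds]\label{lem:standard}
Let $W$ be generated from $\beta$ by randomness independent of $\varepsilon$. For any vector $\mu_W$ and positive trace-class operator $S_W$ determined by $W$,
\begin{equation}\label{eq:upper}
\cI(n)\le I(\beta;W)+\tfrac12\E\bigl\{\log\det(\Id+S_W)+\|\sqrt n\,U-\mu_W\|_{S_W}^2\bigr\}.
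\end{equation}
Moreover,
\begin{equation}\label{eq:lower}
\cI(n)\ge-\E\log\E'\exp(-n\|U-U'\|^2/8).
\end{equation}
\end{lemma}

\begin{proof}
We have $\cI(n)\le I(\beta;W)+I(\beta;Y\mid W)$. The last term is at most the expected divergence of $N(\sqrt nU,\Id)$ from $N(\mu_W,\Id+S_W)$. Dropping the negative trace term in the Gaussian divergence formula gives \eqref{eq:upper}.

Let $f_U$ be the density of $Y$ given $U$ with respect to the noise law. Put $f=\E f_U$ and $g=\E\sqrt{f_U}$, so that
\[
\log(f_U/f)=\log(\sqrt{f_U}/g)+\log(g\sqrt{f_U}/f).
\]
By Jensen's inequality, the conditional mean of the first term given $U$ is at least $-\log\int g\sqrt{f_U}=-\log\E'\exp(-n\|U-U'\|^2/8)$. The mean of the second is at least $-\log\E\int f\sqrt{f_U}/g=0$.
\end{proof}

The signal has infinite variance, so a single centered reference law makes \eqref{eq:upper} infinite. We therefore let the signal choose among the covariances of Lemma~\ref{lem:reference} at increasing levels $t$.

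\begin{proposition}[Marginal information from conditional degrees of freedom]\label{prop:master}
For every design and all $m,n>0$, with $d_i=1+D(2^im)$,
\begin{equation}\label{eq:master}
\cI(n)\le\cJ(m)+Cd_0+C\sum_{i\ge0}\Bigl(\frac n{2^im}\Bigr)^{\alpha/2}d_i^{\,2-\alpha/2}.
\end{equation}
\end{proposition}

\begin{proof}
Assume that the series converges. Let $S_i$ and $\ell_{ij}$ be given by Lemma~\ref{lem:reference} at $t_i=2^im$, and let $W$ be the first $i\ge0$ with $n\|U\|_{S_i}^2\le d_i$. Markov's inequality conditional on $L$, subadditivity of $\min(1,\cdot)$, and \eqref{eq:scalar} give
\[
\Pr(W>i)\le\E\min\Bigl\{1,\frac n{t_id_i}\sum_j\lambda_j^2\ell_{ij}\Bigr\}
\le C\Bigl(\frac n{t_id_i}\Bigr)^{\alpha/2}\sum_j\ell_{ij}^{\alpha/2}
\le C\Bigl(\frac n{t_i}\Bigr)^{\alpha/2}d_i^{\,1-\alpha/2}.
\]
Thus $W$ is finite almost surely. Comparison with the probabilities $2^{-i-1}$ gives $H(W)\le(1+\E W)\log2$. Now \eqref{eq:upper}, with $\mu_W=0$, yields $\cI(n)\le\E g_W$, where
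\[
g_i=\cJ(t_i)+Cd_i+(i+1)\log2.
\]
By \eqref{eq:df}, $0\le g_{i+1}-g_i\le Cd_i$. The identity $\E g_W=g_0+\sum_i(g_{i+1}-g_i)\Pr(W>i)$ proves the claim.
\end{proof}

\section{Latent-scale information in finite regression}\label{sec:finite}

When the number of columns is moderate, it is cheaper to name the large coefficients individually. The balance between naming them and leaving them in the residual is the one familiar from estimation over $\ell_\alpha$ balls \citep{donoho}.

\begin{lemma}[Rounding one coefficient]\label{lem:round}
Let $0<s\le1$ and $q=s^\alpha$, and let $W$ be $s\beta_1$ rounded toward zero to an integer. Then $H(W)\le Cq\log(e/q)$ and $\E(s\beta_1-W)^2\le Cq$.
\end{lemma}

\begin{proof}
The second bound follows from $(s\beta_1-W)^2\le\min(1,s^2\beta_1^2)$ and \eqref{eq:scalar}. For the first, use $H(W)\le-\E\log\pi(W)$ with $\pi(0)=1-q/2$ and $\pi(k)=q/\{4|k|(|k|+1)\}$ for $k\ne0$. Since $\Pr(|W|\ge k)\le Cqk^{-\alpha}$ for $k\ge1$, this expectation is at most $Cq+Cq\log(4/q)$.
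\end{proof}

\begin{theorem}[Largest latent-scale information]\label{thm:finite}
Assume \textup{(A1)--(A2)}. Let $1\le r\le p$ be integers and $h=\min\{r,\log(ep/r)\}$.
\begin{enumerate}
\item[(a)] For every design with $p$ columns and rank at most $r$, and every $n>0$,
\[
\Delta(n)\le\frac\kappa2\,r\log h+Cr.
\]
\item[(b)] Let $G$ be an $r\times p$ matrix of independent standard normal entries, and let $\Delta_G$ be computed with $G$ as the known design. For every $n\ge n_0=r^\kappa p^{-2/\alpha}$,
\[
\E_G\Bigl|\Delta_G(n)-\frac\kappa2\,r\log h\Bigr|\le Cr.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:df}, $\cJ(nh^\kappa)-\cJ(n)\le\frac\kappa2r\log h$. It therefore suffices to show that
\begin{equation}\label{eq:shift}
\cI(n)\le\cJ(nh^\kappa)+Cr.
\end{equation}
If $h=r$, this is \eqref{eq:master} with $m=nr^\kappa$, since $d_i\le2r$ and $\kappa\alpha/2=1-\alpha/2$.

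Suppose that $h=\log(ep/r)$. Take $S$ and $\ell_j$ from Lemma~\ref{lem:reference} at $t=nh^\kappa$. Put $s_j=\ell_j^{1/2}h^{-1/\alpha}\le1$ and $q_j=s_j^\alpha$, so that $\sum_jq_j\le Cr/h$. Let $W=(W_j)$, where $W_j$ is $s_j\beta_j$ rounded toward zero. Lemma~\ref{lem:round} and the inequality $q\log(e/q)\le hq+e^{-h}$ give
\[
H(W)\le C\Bigl(h\sum_jq_j+pe^{-h}\Bigr)\le Cr.
\]
Set $\mu_W=\sqrt n\sum_js_j^{-1}W_jx_j$. The rounding errors are independent and symmetric, so
\[
\E\|\sqrt n\,U-\mu_W\|_S^2=\frac nt\sum_j\frac{\ell_j}{s_j^2}\E(s_j\beta_j-W_j)^2
\le Ch^{2/\alpha-\kappa}\sum_jq_j\le Cr.
\]
Now \eqref{eq:upper} proves \eqref{eq:shift}.

(b) By (a) and monotonicity of $\Delta_G$, it is enough to prove $\E_G\Delta_G(n_0)\ge\frac\kappa2r\log h-Cr$. As $\Delta_G\ge0$, we may assume that $h$ exceeds a large constant. By \eqref{eq:df} and \eqref{eq:loo},
\[
\E_GD_G(t)\le C\min\{r,p(tr)^{\alpha/2}\}=Cr\min\{1,(t/n_0)^{\alpha/2}\},
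\]
so $\E_G\cJ_G(n_0)\le Cr$. On the other hand, \eqref{eq:lower} and Jensen's inequality in $G$ give
\begin{equation}\label{eq:V}
\E_G\cI_G(n_0)\ge-\E\log\E'V^{-r/2},\qquad V=1+n_0\|\beta-\beta'\|^2/4.
\end{equation}

We first control the large coordinates of $\beta$. Let $|\beta|_{(k)}$ be the $k$th largest absolute value, and put
\[
u_k=(p/k)^{1/\alpha},\qquad A=\min\Bigl\{1,\min_{k\le r}\frac{|\beta|_{(k)}}{u_k}\Bigr\},\qquad a_*=h^{-\kappa/2}.
\]
Since $p/r\ge e^{h-1}$ and $h$ is large, $a_*u_r\ge1$. For $a\in[a_*,1]$ and $k\le r$, the number of $j$ with $|\beta_j|\ge au_k$ is therefore binomial with mean at least $cka^{-\alpha}$. If $ca^{-\alpha}\ge2$, Chernoff's inequality bounds the probability that this number is below $k$ by $\exp(-cka^{-\alpha}/8)$. Summing over $k$ and adjusting constants, $\Pr(A<a)\le C\exp(-ca^{-\alpha})$ on $[a_*,1]$. Hence
\begin{equation}\label{eq:A}
\E\log\frac1{A\vee a_*}=\int_{a_*}^1\Pr(A<a)\frac{da}a\le C.
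\end{equation}

Next fix $\beta$ with $A\ge a_*$, and for $k\le r$ define
\[
v_k=A^2(r/k)^\kappa/32=n_0kA^2u_k^2/32.
\]
If $V<v_k$, then $\|\beta-\beta'\|^2<kA^2u_k^2/8$. In that case $|\beta'_j|>Au_k/2$ at more than half of the $k$ indices where $|\beta_j|$ is largest. Thus, for large $h$,
\[
{\Pr}'(V<v_k)\le2^k(CA^{-\alpha}k/p)^{k/2}\le(Ch^{\alpha\kappa/2}e^{-h})^{k/2}\le e^{-hk/4}.
\]
Always $V\ge1>v_r$. Split according to the first $k$ with $V\ge v_k$, and write $y_k=hk/r$:
\[
\E'V^{-r/2}\le\sum_{k=1}^re^{-h(k-1)/4}v_k^{-r/2}
=e^{h/4}\Bigl(\frac{32}{A^2h^\kappa}\Bigr)^{r/2}\sum_{k=1}^r\bigl(y_k^{\kappa/2}e^{-y_k/4}\bigr)^r
\le\Bigl(\frac C{Ah^{\kappa/2}}\Bigr)^r.
\]
The last step uses $h\le r$ and the boundedness of $y^{\kappa/2}e^{-y/4}$. Consequently
\[
-\log\E'V^{-r/2}\ge r\log\{h^{\kappa/2}(A\vee a_*)\}-Cr.
\]
This also holds when $A<a_*$, because the left side is nonnegative. By \eqref{eq:V} and \eqref{eq:A}, $\E_G\cI_G(n_0)\ge\frac\kappa2r\log h-Cr$. Subtracting $\E_G\cJ_G(n_0)$ finishes the proof.
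\end{proof}

For example, consider horseshoe regression with $r$ observations, a standard Gaussian design, noise variance $\sigma^2$, and global scale $\tau\ge\sigma\sqrt r/p$. If $1\le\log(ep/r)\le r$, the conditional log-determinant omits $\frac12\log\log(ep/r)+O(1)$ nats per observation on average. No other design of the same size omits more, apart from the $O(1)$ term.

\section{Marginal information growth in infinite rank}\label{sec:infinite}

\subsection{An extremal design}

Our examples are direct sums of blocks whose columns are all the sign vectors of a given length. For an integer $r\ge1$ and $T>0$, let $B(r,T)$ have the $2^r$ columns $s\omega$, $\omega\in\{-1,1\}^r$, where $s>0$ is fixed by
\[
\sum_j\|x_j\|^\alpha=2^r(s\sqrt r)^\alpha=rT^{-\alpha/2}.
\]

\begin{lemma}[Sign blocks]\label{lem:sign}
For $B(r,T)$ and all $t,n>0$,
\[
D(t)\le Cr\min\{1,(t/T)^{\alpha/2}\},\qquad
\cI(n)\ge cr\min\{1,(nr^\kappa/T)^{\alpha/2}\}.
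\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:df} and \eqref{eq:loo}. Changing the sign of a row permutes the columns, so the law of $U$ is invariant under coordinate sign changes. Given $|U_1|,\ldots,|U_r|$, the signs are thus independent and uniform, and each is observed through its own Gaussian channel. A channel with $\sqrt n|U_k|\ge1$ carries at least a fixed positive amount of information. Hence
\[
\cI(n)=I(U;Y)\ge I\bigl(U;Y\bigm||U_1|,\ldots,|U_r|\bigr)\ge c\sum_{k=1}^r\Pr(\sqrt n|U_k|\ge1).
\]
Given $L$, each $U_k$ is $N(0,s^2\sum_j\lambda_j^2)$. By (A1), each probability is at least
\[
c\Pr\Bigl\{\max_j\lambda_j>1/(s\sqrt n)\Bigr\}\ge c\min\{1,2^r(s\sqrt n)^\alpha\}.
\]
Finally, $2^r(s\sqrt n)^\alpha=(nr^\kappa/T)^{\alpha/2}$.
\end{proof}

Marginally, then, the block yields information of order $r$ at level $T/r^\kappa$. Conditionally it cannot do so until the level is of order $T$.

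\begin{theorem}[Largest marginal information for a given conditional growth]\label{thm:envelope}
Assume \textup{(A1)--(A2)}. Let $F:[1,\infty)\to[1,\infty)$ be nondecreasing and regularly varying with index $\gamma\in(0,\alpha/2)$. For $n\ge1$ define
\[
\Phi_F(n)=\sum_{i\ge0}F(2^i)\min\Bigl\{1,\Bigl(\frac{nF(2^i)^\kappa}{2^i}\Bigr)^{\alpha/2}\Bigr\}\in(0,\infty].
\]
Every design with $\cJ\lesssim F$ satisfies $\cI\lesssim\Phi_F$, and there is a design $X_F$ with $\cJ\asymp F$ and $\cI\asymp\Phi_F$. In particular, the condition $\cJ\lesssim F$ guarantees finite marginal information if and only if
\begin{equation}\label{eq:test}
\sum_{i\ge0}2^{-i\alpha/2}F(2^i)^{2-\alpha/2}<\infty.
\end{equation}
\end{theorem}

\begin{proof}
Since $\kappa\gamma<1$, there is a largest $k\ge0$ with $nF(2^k)^\kappa\ge2^k$. The $k$th term of $\Phi_F(n)$ is $F(2^k)$, and for $i>k$ the $i$th term is $(n/2^i)^{\alpha/2}F(2^i)^{2-\alpha/2}$. Thus $\Phi_F$ is finite exactly when \eqref{eq:test} holds. If $\cJ\lesssim F$, then $1+D\lesssim F$ by \eqref{eq:df}. Proposition~\ref{prop:master} with $m=2^{k+1}$ gives
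\[
\cI(n)\lesssim F(2^{k+1})+\sum_{i>k}(n/2^i)^{\alpha/2}F(2^i)^{2-\alpha/2}\lesssim\Phi_F(n).
\]

For the example, put $r_i=\lceil F(2^i)\rceil$. Let $X_F$ be the orthogonal direct sum, over $i\ge0$, of $B(r_i,2^i)$ and the $r_i\times r_i$ matrix $2^{-i/2}\Id$. This is a design, since $\sum_j\|x_j\|^\alpha=2\sum_ir_i2^{-i\alpha/2}<\infty$. Additivity and Lemma~\ref{lem:sign} give $\cI\gtrsim\Phi_F$. The $i$th diagonal block gives $\cJ(2^i)\ge cr_i$, so $\cJ\gtrsim F$.

By \eqref{eq:df} and \eqref{eq:loo}, the diagonal blocks obey the same bound on $D$ as the sign blocks. Hence
\[
D(t)\lesssim\sum_{i\ge0}F(2^i)\min\{1,(t/2^i)^{\alpha/2}\}.
\]
Potter's bounds \citep[Theorem~1.5.6]{bingham} state that, for each $\epsilon>0$,
\[
F(s)/F(t)\lesssim\max\{(s/t)^{\gamma-\epsilon},(s/t)^{\gamma+\epsilon}\},\qquad s,t\ge1.
\]
With $\epsilon<\min(\gamma,\alpha/2-\gamma)$ they give $D(t)\lesssim F(t)$ for $t\ge1$, and $\int_1^nF(t)\,dt/t\lesssim F(n)$. Thus $\cJ\lesssim F$, and the first part gives $\cI\lesssim\Phi_F$.
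\end{proof}

\subsection{Polynomial growth}

When \eqref{eq:test} fails, Theorem~\ref{thm:envelope} places no restriction on $\cI$. One restriction remains: finite marginal information cannot grow faster than $n^{\alpha/2}$. As in the coding of L\'evy processes \citep{dereich}, the proof describes the large summands separately. Here each is described by means of the law of the whole signal.

\begin{proposition}[A ceiling for finite information]\label{prop:ceiling}
For every design, either $\cI\equiv\infty$ or $\cI(n)\lesssim n^{\alpha/2}$ for $n\ge1$.
\end{proposition}

\begin{proof}
Suppose that $\cI$ is finite. Let $E_j$ be the event that $\|U-\beta_jx_j\|\le1$ and that $\|\beta_kx_k\|\le1$ for all $k\ne j$. Markov's inequality conditional on $L$, a union bound, and \eqref{eq:scalar} give $\Pr(E_j^c)\le C\sum_k\|x_k\|^\alpha$. Rescaling the design only rescales $n$, so we may assume that $\Pr(E_j)\ge1/2$ and $\|x_j\|\le1$ for all $j$.

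For $a>0$ put $\psi_a(v)=-\log\E'\exp(-a\|v-U'\|^2)\ge0$. Write $\psi=\psi_{1/16}$ and
\[
M(n)=\sum_j\E\bigl[\psi(\sqrt n\beta_jx_j);\ \|\sqrt n\beta_jx_j\|>1\bigr].
\]
The inequality $\|v-U'\|^2\le2\|v+w-U'\|^2+2\|w\|^2$ gives $\psi(v)\le\psi_{1/8}(v+w)+\|w\|^2/8$. On $E_j$, therefore, $\psi(\beta_jx_j)\le\psi_{1/8}(U)+1/8$. The events $E_j\cap\{\|\beta_jx_j\|>1\}$ are disjoint, and $E_j$ is independent of $\beta_j$. By \eqref{eq:lower},
\[
\tfrac12M(1)\le\E\psi_{1/8}(U)+\tfrac18\le\cI(1)+\tfrac18<\infty.
\]

The density $f$ of $\beta_1$ is even and nonincreasing on $(0,\infty)$. For $u>0$ and $b>1$ it follows that
\[
uf(u)\le\Pr(|\beta_1|>u/2),\qquad 2(b-1)uf(u)\ge\Pr(u<|\beta_1|\le bu).
\]
Taking $b$ large gives $f(u)\le Cu^{-1-\alpha}$ for $u>0$ and $f(u)\ge cu^{-1-\alpha}$ for $u\ge1$. Outside $[-1,1]$, the density of $\sqrt n\beta_1$ is thus at most $Cn^{\alpha/2}f$. As $\|x_j\|\le1$, we obtain $M(n)\le Cn^{\alpha/2}M(1)$.

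Now put $v_j=\sqrt n\beta_jx_j$ and $A=\{j:\|v_j\|>1\}$, so that $\E|A|\lesssim n^{\alpha/2}$. Let $P_U$ be the law of $U$, and define probability measures
\[
\nu_v(dz)=\exp\{\psi(v)-\|v-z\|^2/16\}\,P_U(dz).
\]
They satisfy
\begin{equation}\label{eq:tilt}
\KL(\nu_v\|P_U)+\frac1{16}\int\|v-z\|^2\,\nu_v(dz)=\psi(v).
\end{equation}
Given $\beta$, draw $z_j\sim\nu_{v_j}$ independently for $j\in A$, and set $z_j=0$ otherwise. Let $W$ be the list of the $z_j$, $j\in A$, in increasing order of $j$ and without their indices. Compare it with a list that has length $k$ with probability $2^{-k-1}$ and independent entries from $P_U$. By \eqref{eq:tilt},
\[
I(\beta;W)\le(1+\E|A|)\log2+M(n)\lesssim n^{\alpha/2}.
\]
The vectors $v_j-z_j$ are independent, and they are symmetric because $\beta_j$ and $U$ are. With $\mu_W=\sum_jz_j$, \eqref{eq:tilt} and \eqref{eq:scalar} give
\[
\E\|\sqrt n\,U-\mu_W\|^2\le\sum_j\E\|v_j-z_j\|^2\le16M(n)+\sum_j\E\min(1,\|v_j\|^2)\lesssim n^{\alpha/2}.
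\]
Apply \eqref{eq:upper} with $S_W=0$.
\end{proof}

Define the marginal exponent of a design by $\eta=\limsup_{n\to\infty}\log\cI(n)/\log n$. By Proposition~\ref{prop:ceiling}, $\eta=\infty$ exactly when $\cI\equiv\infty$.

\begin{corollary}[All attainable exponents]\label{cor:phase}
Let $0<\gamma<\alpha/2$ and $\gamma_c=\alpha/(4-\alpha)$. Over designs with $\cJ(n)\asymp n^\gamma$, the set of values of $\eta$ is exactly
\[
\Bigl[\gamma,\frac\gamma{1-\kappa\gamma}\Bigr]\quad\text{if }\gamma<\gamma_c,
\qquad\qquad
\Bigl[\gamma,\frac\alpha2\Bigr]\cup\{\infty\}\quad\text{if }\gamma\ge\gamma_c.
\]
\end{corollary}

\begin{proof}
For $F(t)=t^\gamma$, condition \eqref{eq:test} holds exactly when $\gamma<\gamma_c$. In that case the terms of $\Phi_F(n)$ increase geometrically until $2^i\asymp n^{1/(1-\kappa\gamma)}$ and then decrease geometrically, so
\[
\Phi_F(n)\asymp n^{\gamma/(1-\kappa\gamma)}.
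\]
This exponent increases to $\alpha/2$ as $\gamma\uparrow\gamma_c$. The bound $\cI\ge\cJ$, Theorem~\ref{thm:envelope}, and Proposition~\ref{prop:ceiling} exclude all values outside the stated sets.

To attain the listed values, start with the diagonal design $X^0$ whose columns are $j^{-1/(2\gamma)}e_j$. A single column with $n\|x\|^2=w$ has marginal information at most
\[
C\min(1,w^{\alpha/2})(1+|\log w|).
\]
For $w\le1$ this follows from Lemma~\ref{lem:round} with $s=\sqrt w$ and from \eqref{eq:upper} with $S_W=0$. For $w>1$ it follows from \eqref{eq:df}, \eqref{eq:loo}, and Theorem~\ref{thm:finite}(a). Summing over $w=nj^{-1/\gamma}$ gives $\cI(n)\lesssim n^\gamma$, while the first $\lfloor n^\gamma\rfloor$ columns give $\cJ(n)\gtrsim n^\gamma$. Thus $\cI\asymp\cJ\asymp n^\gamma$ for $X^0$.

Now consider $X^0\oplus X_F$ with $F(t)\lesssim t^\gamma$. It has $\cJ\asymp n^\gamma$ and $\cI\asymp n^\gamma+\Phi_F(n)$. For a listed value $\eta<\alpha/2$, take $F(t)=t^{\gamma_0}$ with $\gamma_0=\eta/(1+\kappa\eta)$. Then $\gamma_0\le\gamma$, $\gamma_0<\gamma_c$, and $\cI\asymp n^\eta$. For $\eta=\infty$, take $F(t)=t^{\gamma_c}$. For $\eta=\alpha/2$, take $F(t)\sim t^{\gamma_c}/\log t$. In this last case \eqref{eq:test} holds because $2-\alpha/2>1$, so the exponent is at most $\alpha/2$. It is at least $\alpha/2$ because $F(t)\gtrsim t^{\gamma_0}$ for every $\gamma_0<\gamma_c$.
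\end{proof}

For the horseshoe, $\gamma_c=1/3$. If the conditional calculation suggests an effective dimension of order $n^{1/4}/\log n$, the true one can have order $n^{1/3}/\log n$ and no larger. If it suggests $n^{1/3}/\log n$, the marginal information can be infinite.

\begin{remark}[Random global scale]
Multiply the coefficients by an independent $\tau>0$ with $\E\tau^{2\gamma}<\infty$. The marginal information is then at least $\E\,\cI(n\tau^2)$. The information conditional on all scales is $\E\cJ(n\tau^2)$, which has order $n^\gamma$ whenever $\cJ$ does. Hence the examples with infinite information persist for the horseshoe with a half-Cauchy global scale.
\end{remark}

\subsection{Polylogarithmic growth}

The growth rates produced by exponential spectral decay behave differently. At these rates the latent scales are of lower order for every design.

\begin{corollary}[Stability of polylogarithmic laws]\label{cor:polylog}
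Let $\delta>0$. If $\cJ(n)\asymp(\log n)^{1+\delta}$ as $n\to\infty$, then
\[
\Delta(n)\lesssim(\log n)^\delta\log\log n,
\]
and hence $\cI(n)\sim\cJ(n)$. Some such design has $\Delta(n)\asymp(\log n)^\delta\log\log n$.
\end{corollary}

\begin{proof}
By \eqref{eq:df}, $D(t)\log t\le2\cJ(t^2)$ for $t>1$, so $D(t)\lesssim(\log t)^\delta$ for large $t$. Take $m=n(\log n)^{\delta\kappa}$ in \eqref{eq:master}. Then
\[
\cJ(m)-\cJ(n)\le\tfrac12D(m)\log(m/n)\lesssim(\log n)^\delta\log\log n.
\]
Also $d_0\lesssim(\log n)^\delta$, and the series is at most a constant times
\[
(\log n)^{-\delta(1-\alpha/2)}\sum_{i\ge0}2^{-i\alpha/2}(i+\log n)^{\delta(2-\alpha/2)}\lesssim(\log n)^\delta.
\]

For the example, let $r_k=2^k$ and $T_k=\exp(2^{k/\delta})$, $k\ge0$. Apply Theorem~\ref{thm:finite}(b) with $r=r_k$ and $p=\lceil re^r\rceil$, so that $h=r$. The columns $g_j$ of $G$ satisfy $n_0^{\alpha/2}\E\sum_j\|g_j\|^\alpha\le r$. Markov's inequality and multiplication by $\sqrt{n_0/T_k}$ therefore give a matrix with $r_k$ rows such that
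\[
\sum_j\|x_j\|^\alpha\le Cr_kT_k^{-\alpha/2},\qquad \Delta(T_k)\ge\frac\kappa2r_k\log r_k-Cr_k.
\]
Take the direct sum of these matrices and the $r_k\times r_k$ matrices $T_k^{-1/2}\Id$. By \eqref{eq:df} and \eqref{eq:loo}, for large $t$,
\[
D(t)\asymp\sum_kr_k\min\{1,(t/T_k)^{\alpha/2}\}\asymp(\log t)^\delta,
\]
where the diagonal blocks supply the lower bound. Hence $\cJ(n)\asymp(\log n)^{1+\delta}$. The last block with $T_k\le n$ has $r_k\asymp(\log n)^\delta$, and it gives the required lower bound on $\Delta(n)$.
\end{proof}

\subsection{What the conditional spectrum misses}

One might hope that a sharp almost sure counting law would say more than the order of an expected log-determinant. Let $N(t)$ be the number of eigenvalues of $K$ that are at least $t$.

\begin{corollary}[One counting law, different information growth]
If $\gamma_c<\gamma<\alpha/2$, every exponent in $[\gamma,\alpha/2]\cup\{\infty\}$ is attained by a design for which
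\[
N(t)\sim\E(\lambda^{2\gamma})\,t^{-\gamma}\quad\text{almost surely as }t\downarrow0.
\]
If $0<\gamma\le\gamma_c$, the same is true of every exponent in $[\gamma,\gamma/(1-\kappa\gamma))$.
\end{corollary}

\begin{proof}
For $X^0$, the count $N(t)=\sum_j\mathbf 1\{j\le\lambda_j^{2\gamma}t^{-\gamma}\}$ has mean $\E(\lambda^{2\gamma})t^{-\gamma}+O(1)$ and variance at most its mean. Chebyshev's inequality and the Borel--Cantelli lemma give the stated law along $t^{-\gamma}=k^2$, and monotonicity extends it to all $t$.

In each listed case, the summand $X_F$ used in Corollary~\ref{cor:phase} has $F(t)\lesssim t^{\gamma_0}$ for some $\gamma_0<\gamma$. Its counting function satisfies $\E N(2^{-i})\le2D(2^i)\lesssim2^{i\gamma_0}$. So $\sum_i2^{-i\gamma}N(2^{-i})$ is almost surely finite, and this summand contributes $o(t^{-\gamma})$.
\end{proof}

Applied conditionally, Theorem~1 of \citet{banerjee} assigns the same rate and the same constant to all these experiments. Their marginal effective dimensions nevertheless differ by powers of $n$, and for $\gamma>\gamma_c$ some are infinite.

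\section{Open problems and future directions}\label{sec:open}

The extremal blocks have exponentially many columns. By Theorem~\ref{thm:finite}, a block of large rank $r$ with polynomially many columns has latent-scale information $O(r\log\log r)$. It would be useful to know whether a gap between the two exponents occurs for dictionaries used in practice, such as ridge functions in high dimension.

Our upper bounds treat the global scale as fixed, and they use the two-sided tail condition (A1) with $\alpha<2$. The boundary $\alpha=2$, slowly varying tails, and dependent local scales are not covered. Finally, Theorem~\ref{thm:finite} leaves a remainder of order $r$. Whether Gaussian designs remain extremal at that order is open.

\end{document}
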